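# Causal Effect Estimation in Cluster DAGs: Entropic Width and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster DAGs (C-DAGs) describe causal relationships between groups of variables and leave the interior of each group unspecified. They were introduced for high-dimensional domains, and the ID algorithm decides in polynomial time which effects they identify (Anand et al. 2023). In this paper, we ask how many samples an identified effect requires as the clusters grow. The answer turns out to depend on every linear inequality satisfied by Shannon entropy, even with one binary treatment, one binary outcome, standard overlap, and no latent confounding.

For a family of C-DAGs, we determine the minimax sample exponent exactly. It is the value of an optimization problem over the closed cone of entropy functions. It can be fractional, and smaller than the size of every back-door set. We then encode any positive integer set function in a C-DAG so that adjustment has the optimal exponent if and only if the function lies in that cone. By a theorem of Yashfe, it is therefore undecidable whether adjusting for a smallest back-door set has the optimal exponent. Finally, we give one fixed C-DAG whose exponent is not a piecewise linear function of its cluster sizes.

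## 1 Introduction

Inferring the effect of a treatment $X$ on an outcome $Y$ from observational data involves two tasks. The first is to decide whether the available knowledge determines the effect. The second is to estimate it from finitely many records.

Anand et al. (2023) settled the first task when the knowledge concerns clusters of variables. They showed that d-separation, do-calculus and the ID algorithm remain sound and complete when each cluster is treated as a single node. A medical analyst may thus draw one node for laboratory results and another for medication history, and say nothing about what happens inside either.

For the second task, the size of the clusters matters. A cluster of $t$ binary variables has $2^t$ configurations, and the C-DAG places no restriction on their distribution. Adjusting for it takes about $2^t$ samples (Zeng et al. 2024). The usual response is to find a smallest adjustment set. One would like a counterpart of the ID algorithm that reads the C-DAG, reports whether this is the best one can do, and otherwise gives the optimal sample size. When the dimension is fixed and estimators are compared by asymptotic variance, the optimality of adjustment has a sound and complete graphical criterion (Rotnitzky and Smucler 2020).

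We show that no such criterion exists when the clusters are large, and we identify the reason. Our contributions are as follows.

1. We define the *sample exponent* of a C-DAG, a family of *chain C-DAGs*, and their *entropic width* (Definitions 1–3).
2. We prove that the sample exponent of every chain C-DAG equals its entropic width (Theorems 1 and 2). The upper bound comes from a new estimator whose sample size is polynomial in the inverse accuracy. The lower bound holds for all estimators, with i.i.d. data and constant accuracy.
3. We show that sample exponents determine the entire closed cone of entropy functions (Theorem 3). In particular, non-Shannon information inequalities yield exponential savings over adjustment.
4. We conclude that the optimality of adjustment is undecidable (Theorem 4), and that one fixed C-DAG admits no piecewise linear formula for its exponent (Theorem 5). Both conclusions extend to a counterfactual query (Corollary 1).

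### Related work

Work following Anand et al. has studied which clusterings preserve identifiability (Nykänen et al. 2026) and how to reason with clusterings that create cycles (Yvernes et al. 2025). Our graphs are acyclic, and identification in them is immediate.

The closest statistical result is that of Zeng et al. (2024). For one confounder with $k$ values, they bound the minimax squared error between $(k/(n\log n))^2+1/n$ and $(k/n)^2+1/n$, up to constants. Tan and Syrgkanis (2026) close the logarithmic gap. Robins and Ritov (1997) gave an earlier impossibility result for unrestricted covariates. Choo et al. (2024) reduce the cost by searching for smaller adjustment sets. Bhattacharyya et al. (2021) give upper bounds for general diagrams and ask whether their dependence on the alphabet size, among other parameters, can be improved. We study the optimal dependence for a given graph.

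Entropy inequalities have been used to test causal structures (Chaves et al. 2014). The entropy cone also governs network coding (Chan and Grant 2008) and size bounds for database queries (Abo Khamis et al. 2017). Our encoding of set functions follows the idea of Chan and Grant. The undecidability of the cone is due to Yashfe (2025), and its non-polyhedrality to Matúš (2007). What is new here is the exact link between this cone and minimax estimation.

The proofs draw on common information (Gács and Körner 1973), type classes (Chan and Yeung 2002), the relation between small-set expansion and spectra (Arora et al. 2015), balancing weights (Hirshberg and Wager 2021), minimum distance estimation (Yatracos 1985), and moment matching (Wu and Yang 2016). The idea that sample cost reflects what two function classes have in common appears in Hu and Peale (2023).

## 2 Preliminaries

**Notation.** Boldface capitals denote clusters or sets of clusters, and $Pa(\cdot)$ denotes parents. Logarithms are in base 2. All random variables take finitely many values.

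**Cluster DAGs.** We only need C-DAGs without bidirected edges. By Theorems 2 and 5 of Anand et al. (2023), their observational distributions factorize as $\prod_{\mathbf C}P(\mathbf c\mid pa_{\mathbf C})$, and intervening on a cluster deletes its factor. Conversely, every such factorization arises from a compatible diagram. A *model* is a choice of strictly positive factors that satisfies overlap,
$$\eta\le P(X=1\mid pa_X)\le 1-\eta ,$$
where $\eta\in(0,1/2)$ is fixed throughout. Both $X$ and $Y$ are single binary variables. The target is
$$\theta=P(Y=1\mid do(X=1)).$$

**Entropy functions.** Random variables $V_1,\dots,V_\ell$ define the function $S\mapsto H(V_i:i\in S)$ on subsets of $[\ell]$. Let $\Gamma_\ell\subset\mathbb R^{2^\ell-1}$ be the closure of the set of these functions. Its members are called *almost entropic*. They are polymatroids, that is, monotone and submodular with $h(\emptyset)=0$. We write $h(A\mid B)=h(A\cup B)-h(B)$. We use three known facts.

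- **(F1)** $\Gamma_\ell$ is a convex cone (Zhang and Yeung 1997).
- **(F2)** $\Gamma_4$ is not polyhedral (Matúš 2007).
- **(F3)** No algorithm decides, given $\ell$ and an integer-valued $h$, whether $h\in\Gamma_\ell$ (Yashfe 2025).

## 3 Sample Exponents: Definition and Properties

We give each cluster an integer *size* $d(\mathbf C)\ge0$. At scale $t$, a cluster of positive size consists of $t\,d(\mathbf C)$ binary variables. A cluster of size zero is one binary variable. The size of a set of clusters is the sum of their sizes.

**Definition 1 (Sample exponent).** Let $n(t,\varepsilon)$ be the least number of i.i.d. observational records from which some estimator is within $\varepsilon$ of $\theta$ with probability at least $2/3$, in every model at scale $t$. The sample exponent is
$$\alpha(G,d)=\lim_{\varepsilon\downarrow0}\ \limsup_{t\to\infty}\ \frac{\log n(t,\varepsilon)}{t}.$$

Plug-in adjustment for a covariate with $k$ values has squared error $O_\eta(k^2/n^2+1/n)$ (Zeng et al. 2024, Theorem 1). Hence $\alpha$ is at most the size of any back-door set, and in particular $\alpha\le d(Pa(X))$.

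**Problem Statement:** Given a C-DAG and its cluster sizes, what is $\alpha(G,d)$? Can one tell from this input whether some estimator has a smaller exponent than adjustment?

We answer the first question for the following family, which is rich enough to settle the second.

**Definition 2 (Chain C-DAG).** A chain C-DAG has three kinds of nodes.

1. The *shared clusters* $\mathbf W=\{\mathbf W_1,\dots,\mathbf W_m\}$ have positive sizes and form a complete DAG, so their joint distribution is unrestricted.
2. The *private clusters* $\mathbf Z_1,\dots,\mathbf Z_r$ have no parents and have sizes $M_j\ge d(\mathbf W)$.
3. The binary variables $U_0=X,U_1,\dots,U_{r-1},U_r=Y$ are joined by the path
$$X\leftarrow\mathbf Z_1\rightarrow U_1\leftarrow\mathbf Z_2\rightarrow\cdots\rightarrow U_{r-1}\leftarrow\mathbf Z_r\rightarrow Y .$$

In addition, each $U_j$ has a set $\mathbf S_j\subseteq\mathbf W$ of shared parents, called its *view*, and there is an edge $U_j\to Y$ for every $j<r$. We call $U_{j-1}\leftarrow\mathbf Z_j\rightarrow U_j$ *link* $j$.

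**Definition 3 (Entropic width).** Introduce symbols $K_1,\dots,K_r$. An almost entropic function $h$ on $\mathbf W\cup\{K_1,\dots,K_r\}$ is *feasible* if
$$h(\mathbf W_i)\le d(\mathbf W_i)\quad\text{for all }i,\qquad h(K_j\mid\mathbf S_{j-1})=h(K_j\mid\mathbf S_j)=0\quad\text{for all }j .$$
The entropic width of the chain is
$$w=\max_{h\text{ feasible}}\ \min_{1\le j\le r}\ \bigl(M_j+h(K_j)\bigr).$$
The feasible set is compact, so the maximum is attained.

**Remark 1.** Think of $K_j$ as a key that both ends of link $j$ can compute from their views. Their mechanisms can then consult a common table indexed by $(\mathbf Z_j,K_j)$. If the table has far more entries than the data set has records, it acts as a hidden confounder. The effect is obscured only if this happens on every link at once, which explains the minimum.

**Remark 2.** The links compete with one another. One may need two shared clusters to overlap, while another needs them to be independent. Since the C-DAG says nothing about the interior of a cluster, the worst case ranges over all ways of meeting these needs. This explains the maximum over the cone.

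## 4 Sample Exponents for $\mathcal L_2$-Inferences

We first determine the exponent of chain C-DAGs, and then draw the consequences for C-DAGs in general. Proofs are in the Appendix.

### The Exponent of a Chain

The key lemma divides any distribution of the shared clusters into pieces. On each piece, the two views of some link interact only through a space of small dimension. For an event $E_j$ defined by $\mathbf W$, let
$$T_j\varphi=\mathbb E[\,1_{E_j}\varphi(\mathbf S_{j-1})\mid\mathbf S_j\,].$$
This is an operator between the $L^2$ spaces of the two views.

**Lemma 1 (Partition).** *Let $\gamma>0$, $R_j=w+\gamma-M_j$ and $J=\{j:R_j>0\}$. There are $\delta_0>0$ and an integer $q\ge1$ with the following property. For all large $t$ and every distribution of $\mathbf W$, there are disjoint events $E_j$, $j\in J$, of total probability at least $1-2^{-\delta_0t}$, such that*
$$\operatorname{tr}(T_j^*T_j)^q\le34\cdot2^{R_jt}.$$

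The estimator learns the distribution of $\mathbf W$, forms this partition, and removes the confounding on $E_j$ by balancing across link $j$. Different records may therefore be handled at different links.

**Theorem 1 (Entropic width suffices).** *For every chain C-DAG and every $\gamma>0$, there is a constant $C$ such that, for all $t\ge1$ and $\varepsilon\in(0,1)$,*
$$n(t,\varepsilon)\le C\varepsilon^{-C}\,2^{(w+\gamma)t}.$$

**Theorem 2 (Entropic width is necessary).** *For every chain C-DAG and every $\gamma>0$, there is $\varepsilon>0$ such that, for all large $t$,*
$$n(t,\varepsilon)\ge2^{(w-\gamma)t}.$$

Together, these give $\alpha=w$ for every chain C-DAG and every overlap constant $\eta$.

### Universality and Undecidability

The next result recovers the whole entropy cone from sample exponents.

**Theorem 3 (Universality).** *For each $\ell$, one can construct a graph $G_\ell$ and a linear map $h\mapsto d_h$ with the following properties. Let $h$ be any positive integer function on the nonempty subsets of $[\ell]$. Then $(G_\ell,d_h)$ is a chain C-DAG, and:*

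1. *If $h\in\Gamma_\ell$, then $\alpha(G_\ell,d_h)=d_h(Pa(X))$.*
2. *In all cases, $\alpha(G_\ell,d_h)\le d_h(Pa(X))-\operatorname{dist}_\infty(h,\Gamma_\ell)/\ell$.*
3. *If $h$ is a polymatroid, then $Pa(X)$ is a back-door set of smallest size.*

Since $\Gamma_\ell$ is a closed convex cone, adjustment for $Pa(X)$ can be improved in $G_\ell$ exactly when $h$ violates a linear information inequality.

**Theorem 4 (Optimality of adjustment is undecidable).** *No algorithm decides, given a C-DAG without bidirected edges and its cluster sizes, whether $\alpha(G,d)=d(Pa(X))$. This remains true when every size is 0 or 1 and $Pa(X)$ is promised to be a smallest back-door set.*

With sizes 0 and 1, this is also a statement about ordinary DAGs whose variables have either $2$ or $k=2^t$ values. One cannot decide whether the number of $k$-valued parents of the treatment is the optimal exponent of $k$.

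Familiar graph parameters, such as minimum cuts, maximum flows and fractional covers, are piecewise linear in the node sizes. A single graph rules out all of them.

**Theorem 5 (No piecewise linear formula).** *For the fixed C-DAG $G_4$, the function $d\mapsto\alpha(G_4,d)$ cannot be obtained from linear forms by finitely many maxima and minima.*

### Examples of Estimation in C-DAGs

The following bound lets us compare the entropic width with adjustment.

**Proposition 1.** *In a chain C-DAG with $\mathbf S_r=\mathbf W$, every back-door set has size at least $\min_j\bigl(M_j+d(\mathbf S_{j-1})\bigr)$.*

**A fractional exponent.** Take two shared clusters of size 1, private sizes $(M_1,M_2,M_3)=(3,3,2)$, and views
$$\mathbf S_0=\{\mathbf W_1\},\qquad\mathbf S_1=\{\mathbf W_2\},\qquad\mathbf S_2=\mathbf S_3=\mathbf W .$$
Every back-door set has size at least 4. A feasible $h$ satisfies $h(K_1)\le2-h(\mathbf W)$ and $h(K_3)\le h(\mathbf W)$. Thus $(3+h(K_1))+(2+h(K_3))\le7$, and $w\le7/2$. Equality holds when the two clusters share half their bits. So $\alpha=7/2$.

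To see where the saving comes from, suppose first that the clusters share more than half their bits. Then they have few joint configurations, and link 3 is cheap. If they share less than half, link 1 is cheap.

**A saving from a non-Shannon inequality.** On $\{A,B,C,D\}$, let $h$ equal 2 on singletons, 3 on all pairs other than $AB$, and 4 on the remaining nonempty sets. This is a polymatroid. The construction in Theorem 3 gives a smallest back-door set of size 94, and Definition 3 would also give 94 if all polymatroids were allowed. However, $h$ violates by 1 the inequality of Zhang and Yeung (1998),
$$2I(C;D)\le I(A;B)+I(A;CD)+3I(C;D\mid A)+I(C;D\mid B).$$
Written in joint entropies, its coefficients have absolute sum 22. Hence $\operatorname{dist}_\infty(h,\Gamma_4)\ge1/22$, and $\alpha\le94-1/88$.

## 5 Sample Exponents for $\mathcal L_3$-Inferences

Consider the probability that an untreated patient would have recovered under treatment, $P(Y_{X=1}=1\mid X=0)$. By consistency,
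$$\theta=P(X=1,Y=1)+P(X=0)\,P(Y_{X=1}=1\mid X=0).$$
The two observational probabilities can be estimated from $O(\varepsilon^{-2})$ records at every scale, and $P(X=0)\ge\eta$. An estimator of either causal quantity therefore gives an estimator of the other.

**Corollary 1.** *This counterfactual has the same sample exponent as $\theta$, and Theorems 1–5 hold for it.*

## 6 Conclusions

For identification, a cluster behaves like a single variable. For estimation, its unspecified interior makes the worst case as rich as the entropy cone. We determined the exact sample exponent of chain C-DAGs, and showed that no complete algorithm decides whether adjustment is optimal.

The formula covers chain C-DAGs only, and we make no claim that the estimator is computationally efficient. Theorem 4 concerns exact comparison of exponents. We do not know whether $\alpha$ can be approximated to arbitrary precision. By Theorem 3, an algorithm for this would enumerate all positive integer vectors outside the cones $\Gamma_\ell$.

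## Appendix: Proofs

Sections A.1–A.3 prove the upper bound, Section A.4 proves the lower bound, and Section A.5 proves the remaining statements.

### A.1 Partition of the Shared Clusters

**Proof of Lemma 1.** Fix a distribution $P$ of $\mathbf W$ and discard values of probability zero. A *key* for link $j\in J$ is a pair of functions $f(\mathbf S_{j-1})$ and $f'(\mathbf S_j)$ with values in $\mathbb N\cup\{\bot\}$. We require that each function takes each value other than $\bot$ with probability at most $2^{-R_jt}$. The key *matches* on the event $\{f=f'\ne\bot\}$.

*Step 1: keys rarely match simultaneously.* We claim that there is $\delta>0$ such that, for all large $t$, every $P$, and every choice of one key per link in $J$,
$$P(\text{all keys match})\le2^{-\delta t}.\tag{1}$$

Otherwise there is a sequence of counterexamples with $t\to\infty$ and matching probability $2^{-o(t)}$. Condition on all keys matching. Let $K_j$ be the common value of key $j$ for $j\in J$, and a constant for $j\notin J$. Each $K_j$ is then a function of either view. For $j\in J$, each of its values has probability at most $2^{-R_jt+o(t)}$, so $H(K_j)\ge R_jt-o(t)$.

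Divide the entropy function by $t$. By (F1) the result is feasible. A limit point $h$ satisfies $M_j+h(K_j)\ge w+\gamma$ for $j\in J$, while $M_j\ge w+\gamma$ for $j\notin J$. This contradicts the definition of $w$.

*Step 2: the events.* Put $\zeta=2^{-\delta t/(4r)}$ and fix $j\in J$. Start with the whole space. While some key for link $j$ matches on a part of the current event of probability at least $\zeta^2$, remove that part. This stops after at most $\zeta^{-2}$ rounds. Call the result $E_j'$.

A point outside every $E'_j$ is matched, on each link in $J$, by one of the keys used. By (1), these points have total probability at most $\zeta^{-2r}2^{-\delta t}=2^{-\delta t/2}$.

Let $N=2^{R_jt}$. Call a set of values of a view *small* if its probability is at most $1/N$. Call a pair $(A,B)$ of small sets *sticky* for an event $E$ if
$$P(E,\ \mathbf S_{j-1}\in A,\ \mathbf S_j\in B)>\zeta\,\bigl(P(A)+P(B)\bigr).$$
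Take a maximal family of sticky pairs for $E_j'$ with pairwise disjoint $A$'s and pairwise disjoint $B$'s. Numbering the pairs defines a key. By the stopping rule, the left-hand sides sum to less than $\zeta^2$. Hence $\sum(P(A)+P(B))\le\zeta$.

Remove from $E_j'$ all points with $\mathbf S_{j-1}$ in one of these $A$'s or $\mathbf S_j$ in one of these $B$'s. The remaining event has no sticky pair. Indeed, deleting the used values from such a pair would leave a sticky pair that extends the family.

Finally, shrink these events to make them disjoint without changing their union, and call them $E_j$. They still have no sticky pairs. They miss probability at most $2^{-\delta t/2}+r\zeta$. This is at most $2^{-\delta_0t}$ for $\delta_0=\delta/(8r)$ and large $t$.

*Step 3: functions with small support.* Write $T=T_j$. Let $\nu$ be the joint measure of the two views restricted to $E_j$. Let $\varphi,\psi\ge0$ have small supports and unit $L^2$ norm. Since there are no sticky pairs,
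$$\int\min(\varphi^2,\psi^2)\,d\nu=\int_0^\infty\nu(\varphi^2>s,\ \psi^2>s)\,ds\le2\zeta .$$
For $x,y\ge0$ we have $xy\le\zeta^{-1/2}\min(x^2,y^2)+\zeta^{1/2}(x^2+y^2)$. The first term covers the case in which the larger number is at most $\zeta^{-1/2}$ times the smaller, and the second term covers the other case. Thus
$$\langle T\varphi,\psi\rangle\le4\sqrt\zeta.\tag{2}$$

*Step 4: the trace.* Both $T$ and $T^*$ preserve nonnegativity and are contractions in $L^1$ and $L^2$. Let $\varphi\ge0$ with $\|\varphi\|_1\le1$. Then $\varphi_1=\varphi1_{\varphi>N}$ has small support, and $\|\varphi-\varphi_1\|_2\le\sqrt N$. Split $T\varphi_1$ at height $N$ in the same way, and apply (2) to its upper part. This gives
$$\|T\varphi\|_2\le4\sqrt\zeta\,\|\varphi\|_2+2\sqrt N .$$
The same holds for $T^*$.

Let $T^{(q)}$ apply $T$ and $T^*$ alternately, $q$ times in all. For a value $a$ of $\mathbf S_{j-1}$, put $\varphi_a=1_a/P(a)$. Once $4\sqrt\zeta\le1/2$, iteration gives
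$$\|T^{(q)}\varphi_a\|_2\le(4\sqrt\zeta)^qP(a)^{-1/2}+4\sqrt N .$$
Therefore
$$\operatorname{tr}(T^*T)^q=\sum_aP(a)\|T^{(q)}\varphi_a\|_2^2\le2(16\zeta)^q\,2^{d(\mathbf W)t}+32N .$$
For a fixed $q>4r\,d(\mathbf W)/\delta$ and large $t$, this is at most $34N$. ∎

### A.2 Estimation Across One Link

Let $z$ and $\omega$ be independent, with known distributions and at most $k$ values each. Let $a$ and $b$ be functions of $\omega$, and let $E$ be an event defined by $\omega$. Put $T\varphi=\mathbb E[1_E\varphi(a)\mid b]$, and suppose that $\operatorname{tr}(T^*T)^q\le\tau$ with $\tau\ge1$.

A *left function* is a convex combination of products $\varphi(z,a)c(\omega)$ whose factors are $\pm1$-valued. Allowing factors in $[-1,1]$ gives the same class. A *right function* is defined with $b$ in place of $a$. Each class is closed under negation and products.

A triple $(g,e,\rho)$ is *admissible* if $g$ and $e$ are left functions, $\rho$ is a right function, and $0\le\eta e\le g$. Write $\langle f\rangle=\mathbb E[1_Ef]$.

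**Lemma 2 (Few tests suffice).** *Let $\varepsilon\in(0,1)$. There are a number $\Delta\in[\varepsilon^C/C,\varepsilon]$, depending only on $\varepsilon$ and $\eta$, and a set $\mathcal T$ of $[-1,1]$-valued functions of $(z,\omega)$ with $\log|\mathcal T|\le C\varepsilon^{-C}k\tau$, such that the following holds. If two admissible triples satisfy*
$$|\mathbb E[(g-g')\chi]|,\quad|\mathbb E[(e-e')\chi]|,\quad|\mathbb E[(g\rho-g'\rho')\chi]|\ \le\ \Delta\qquad\text{for all }\chi\in\mathcal T,$$
*then $|\langle e\rho\rangle-\langle e'\rho'\rangle|\le\varepsilon$. The constant $C$ depends only on $q$ and $\eta$.*

**Proof.** Set
$$\kappa=\frac{\eta\varepsilon^2}{25},\qquad N=\Bigl\lceil\Bigl(\frac{20}{\kappa\varepsilon}\Bigr)^2\Bigr\rceil,\qquad\Delta=\frac{(\kappa\varepsilon)^2}{400N}.$$
Write $\Pi f=\mathbb E[1_Ef\mid z,b]$. We use the standard sampling bound: a convex combination of functions bounded by 1 is within $s^{-1/2}$ in $L^2$ of an average of $s$ of them.

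*Step 1: a net.* We show that $\mathcal G=\{\Pi f:f\text{ is a left function}\}$ has a $\Delta$-net $\mathcal N\subseteq\mathcal G$ in $L^2$ with $\log|\mathcal N|\le C\Delta^{-C}k\tau$.

Put $\delta=\Delta/6$. Approximate $f$ within $\delta$ by an average of $\lceil\delta^{-2}\rceil$ products $\varphi c$. For each product,
$$\Pi(\varphi c)(z,\cdot)=T_c\,\varphi(z,\cdot),\qquad\text{where }T_c\varphi=\mathbb E[1_Ec\,\varphi(a)\mid b].$$
The entries of $T_c$ are bounded in absolute value by those of $T$, so $\operatorname{tr}(T_c^*T_c)^q\le\tau$. Hence $T_c$ is within $\delta$, in operator norm, of an operator of rank at most $\tau\delta^{-2q}$. It follows that $\Pi f$, viewed as a matrix indexed by $(z,b)$, is within $2\delta$ of a matrix of rank at most $D=\lceil2\tau\delta^{-2q-2}\rceil$ and norm at most 3.

After rescaling rows and columns, the $L^2$ norm is the Frobenius norm. The $k\times k$ matrices of rank at most $D$ and unit Frobenius norm have an $x$-net of size at most $(9/x)^{(2k+1)D}$ (Candès and Plan 2011, Lemma 3.1). Discretizing the norm as well, we cover $\mathcal G$ by $2^{O(Dk\log(1/\delta))}$ balls of radius $3\delta$. Choose one member of $\mathcal G$ from each ball that meets it.

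*Step 2: comparing left functions.* Put in $\mathcal T$ every product $cF$ with $F\in\mathcal N$ and $c(\omega)\in\{\pm1\}$. Suppose that left functions $f,f'$ agree within $\Delta$ on these tests. We claim that
$$|\langle(f-f')\rho\rangle|\le3\sqrt\Delta\quad\text{for every right function }\rho.\tag{3}$$

It suffices to take $\rho=\psi(z,b)c(\omega)$. The function $F=\Pi(c(f-f')/2)$ lies in $\mathcal G$. Let $\tilde F\in\mathcal N$ be within $\Delta$ of it. Since $1_Ec$ is an average of two $\pm1$-valued functions,
$$\|F\|_2^2\le\mathbb E[F\tilde F]+\Delta=\tfrac12\mathbb E[(f-f')1_Ec\tilde F]+\Delta\le2\Delta .$$
Now $\langle(f-f')\rho\rangle=2\mathbb E[F\psi]$, which gives (3).

*Step 3: balancing weights.* Take an admissible triple and $\pm1$-valued functions $c_1(\omega),\dots,c_N(\omega)$. Let $\bar c=(c_1,\dots,c_N)/\sqrt N$, a unit vector. Define
$$A=\Pi(g\,\bar c\bar c^{\top}),\qquad v=\Pi(e\,\bar c),\qquad\beta=(A+\kappa I)^{-1}v,\qquad\xi=\beta^{\top}\bar c .$$
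The matrix $A$ is positive semidefinite and $\|v\|\le1$. Hence $\|\beta\|\le1/\kappa$ and $|\xi|\le1/\kappa$. Since $\beta$ depends only on $(z,b)$, the function $\kappa\xi/\sqrt N$ is a right function. Moreover,
$$\Pi\bigl((e-g\xi)\bar c\bigr)=\kappa\beta,\qquad\kappa\|\beta\|^2=\Pi(e\xi-g\xi^2)\le\Pi\bigl(e(\xi-\eta\xi^2)\bigr)\le\frac1{4\eta}.\tag{4}$$

The $N^2+N$ functions $NA_{il}$ and $\sqrt Nv_i$ lie in $\mathcal G$. Classify all choices made in this step by $(c_1,\dots,c_N)$ and by the nearest net points to these functions. Two members of one class satisfy
$$\mathbb E\|A-\tilde A\|_F^2\le4\Delta^2,\qquad\mathbb E\|v-\tilde v\|^2\le4\Delta^2 .$$
The identity $\beta-\tilde\beta=(A+\kappa I)^{-1}\bigl(v-\tilde v+(\tilde A-A)\tilde\beta\bigr)$ then gives
$$\|\xi-\tilde\xi\|_2\le4\Delta/\kappa^2.\tag{5}$$
Add $1_E\kappa\tilde\xi$ to $\mathcal T$ for one representative of each class. There are at most $2^{Nk}|\mathcal N|^{N^2+N}$ classes, so $\mathcal T$ has the stated size.

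*Step 4: comparing effects.* Take two triples as in the statement, and let $\phi=\rho-\rho'$. Since $\phi/2$ is a right function, there is
$$\tilde\phi=\frac2N\sum_{i=1}^N\psi_i(z,b)c_i(\omega),\qquad\|\phi-\tilde\phi\|_2\le\frac2{\sqrt N},$$
with $\pm1$-valued factors. Let $\xi$ be the weight built from $g$, $e$ and these $c_i$. Then
$$\begin{aligned}\langle e\rho\rangle-\langle e'\rho'\rangle={}&\langle(e-g\xi)\tilde\phi\rangle+\langle(e-g\xi)(\phi-\tilde\phi)\rangle+\langle\xi(g\rho-g'\rho')\rangle\\&-\langle(g-g')\xi\rho'\rangle+\langle(e-e')\rho'\rangle .\end{aligned}$$
In absolute value, the five terms are at most:

1. $2\,\mathbb E\|\kappa\beta\|\le\sqrt{\kappa/\eta}$, by (4);
2. $4/(\kappa\sqrt N)$, since $|e-g\xi|\le2/\kappa$;
3. $\Delta/\kappa+8\Delta/\kappa^2$, by the test $1_E\kappa\tilde\xi$ and (5);
4. $3\sqrt{N\Delta}/\kappa$, by (3);
5. $3\sqrt\Delta$, by (3).

Each bound is at most $\varepsilon/5$. ∎

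### A.3 The Upper Bound

**Proof of Theorem 1.** Take $J,\delta_0,q$ from Lemma 1. Suppose first that $t$ is below the threshold of that lemma, or that $\varepsilon<8\cdot2^{-\delta_0t}$. Adjustment for $Pa(X)$ then uses $O(2^{d(Pa(X))t}\varepsilon^{-2})\le C\varepsilon^{-C}$ records.

Otherwise, let $\varepsilon'=\varepsilon/2^{r+2}$, and let $\Delta$ be given by Lemma 2 for accuracy $\varepsilon'$.

*The triples.* Fix $j\in J$ and a value $u$ of $\mathbf U=(U_1,\dots,U_{j-1})$. Write $z,\omega,a,b$ for the values of $\mathbf Z_j,\mathbf W,\mathbf S_{j-1},\mathbf S_j$. Define
$$g_u=P(X=1,u\mid z,\omega),\qquad e_u=P(u\mid z,\omega),\qquad\rho_u=\tfrac12P(Y=1\mid X=1,u,z,\omega).$$

We check that this triple is admissible. For $j=1$, both $g_u$ and $e_u$ depend only on $(z,a)$. For $j\ge2$,
$$g_u=\mathbb E_{\mathbf Z_{j-1}}\bigl[P(u_{j-1}\mid\mathbf Z_{j-1},z,a)\,P(X=1,u_1,\dots,u_{j-2}\mid\mathbf Z_{j-1},\omega)\bigr].$$
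This is a left function, and the same argument applies to $e_u$. For $j=r$, the function $\rho_u$ depends only on $(z,b)$. For $j<r$,
$$\rho_u=\tfrac12\sum_{u_j}\mathbb E_{\mathbf Z_{j+1}}\bigl[P(u_j\mid z,\mathbf Z_{j+1},b)\,P(Y=1\mid X=1,u,u_j,\mathbf Z_{j+1},\omega)\bigr],$$
which is a right function. Overlap gives $g_u\ge\eta e_u$. Admissibility does not depend on the distribution of $(z,\omega)$.

By the truncated factorization, for every $j$,
$$P(Y=1\mid do(X=1),z,\omega)=2\sum_ue_u\rho_u.\tag{6}$$

*The estimator.* From half of the records, form the empirical distributions of $\mathbf W$ and of each $\mathbf Z_j$ with $j\in J$. Each has at most $2^{(w+\gamma)t}$ values. With $O(2^{(w+\gamma)t}\Delta^{-2})$ records, all are within $\Delta/16$ of the truth in total variation, with probability at least $0.9$.

Apply Lemma 1 to the empirical distribution of $\mathbf W$. For each $j\in J$, apply Lemma 2 to the product of the two empirical distributions, with
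$$E=E_j,\qquad k=2^{M_jt},\qquad\tau=34\cdot2^{R_jt}.$$
This choice of $k$ is valid because $M_j\ge d(\mathbf W)$. Note that $k\tau=34\cdot2^{(w+\gamma)t}$. Extend each test by zero outside the empirical supports.

For every $u$ and every test $\chi$, use the other half of the records to average
$$\chi\,X1_{\mathbf U=u},\qquad\chi\,1_{\mathbf U=u},\qquad\tfrac12\chi\,XY1_{\mathbf U=u}.$$
Their true means are $\mathbb E[g_u\chi]$, $\mathbb E[e_u\chi]$ and $\mathbb E[g_u\rho_u\chi]$. By Hoeffding's inequality and a union bound, $C\varepsilon^{-C}2^{(w+\gamma)t}$ records make all the averages accurate to $\Delta/4$, with probability at least $0.9$. Replacing the true distribution of $(z,\omega)$ by the empirical product changes each mean by at most $\Delta/4$.

So, under the empirical product, the true triple fits all the averages within $\Delta/2$. For each $(j,u)$, choose any admissible triple $(\hat g,\hat e,\hat\rho)$ that does so. Output $2\sum_{j,u}\langle\hat e\hat\rho\rangle$.

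*The error.* There are fewer than $2^r$ pairs $(j,u)$. By Lemma 2, replacing the chosen triples by the true ones changes the output by at most $2^{r+1}\varepsilon'=\varepsilon/2$. Since (6) lies in $[0,1]$, returning to the true distributions changes it by at most $r\Delta/8$. By (6), the result differs from $\theta$ by at most the true probability outside $\bigcup_jE_j$, which is at most $\varepsilon/8+\Delta/16$. These errors sum to less than $\varepsilon$. ∎

### A.4 The Lower Bound

We first turn a feasible function into keys that always match.

**Lemma 3 (Exact keys).** *For every $\gamma>0$ and all large $t$, there are a distribution of $\mathbf W$ and functions $f_j(\mathbf S_{j-1})$, $f_j'(\mathbf S_j)$, for $1\le j\le r$, such that $f_j=f_j'$ almost surely and each value of $f_j$ has probability at most $2^{-(w-M_j-\gamma)t}$.*

**Proof.** Let $h$ attain $w$, and let $\delta>0$. Choose random variables indexed by $\mathbf W\cup\{K_1,\dots,K_r\}$, with rational probabilities, whose entropy function $H$ is within $\delta$ of $h$ on every set. Let $t'$ be the largest multiple of their common denominator with $t'\le t/(1+\delta)$.

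Let $\mathcal Q$ be the set of joint sequences of length $t'$ with exactly this empirical distribution. For any set $S$ of variables, the projection $\mathcal Q\to\mathcal Q_S$ has fibres of equal size, and
$$2^{t'H(S)-o(t)}\le|\mathcal Q_S|\le2^{t'H(S)}.$$
Since $d(\mathbf W_i)\ge1$, we have $|\mathcal Q_{\mathbf W_i}|\le2^{t\,d(\mathbf W_i)}$. So these sequences can serve as values of the cluster $\mathbf W_i$.

For each $s\in\mathcal Q_{\mathbf S_{j-1}}$, choose $f_j(s)$ uniformly among the $K_j$-sequences that occur with $s$ in $\mathcal Q$. There are at most $2^{2\delta t+o(t)}$ of them, because $H(K_j\mid\mathbf S_{j-1})\le2\delta$. Choose $f_j'$ in the same way, with all choices independent.

For a fixed element of $\mathcal Q$, all $2r$ functions return its own $K_j$-sequences with probability at least $2^{-4r\delta t-o(t)}$. Hence, for some choice of the functions, the set $\mathcal Q'$ of such elements makes up at least this fraction of $\mathcal Q$.

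Draw a uniform element of $\mathcal Q'$ and keep its $\mathbf W$-part. Then $f_j=f_j'$, and each value has probability at most
$$\frac{|\mathcal Q|}{|\mathcal Q_{K_j}|\,|\mathcal Q'|}\le2^{-t'H(K_j)+4r\delta t+o(t)}.$$
Since $h(K_j)\ge w-M_j$, a sufficiently small $\delta$ proves the lemma. ∎

At the sample sizes we consider, many records will share table entries. The next lemma provides entries whose repeated use does not reveal the effect.

**Lemma 4 (Hidden states).** *For every $L\ge1$, there are finite sets $\Lambda_0=\{*\},\Lambda_1,\dots,\Lambda_r$ and, for $1\le j\le r$, functions*
$$p_j:\Lambda_{j-1}\times\Lambda_j\to[\eta,1-\eta],\qquad\sigma_j:\Lambda_j\to\{\pm1\},$$
*and constants $c_j>0$, such that the following hold for uniform $\lambda\in\Lambda_j$.*

1. *The variables $p_j(\lambda',\lambda)$, indexed by $\lambda'\in\Lambda_{j-1}$, are i.i.d.*
2. *For $0\le q\le L$ and $\lambda_1',\dots,\lambda_q'\in\Lambda_{j-1}$, with repetitions allowed,*
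$$\mathbb E\Bigl[\sigma_j(\lambda)\prod_{i=1}^qp_j(\lambda_i',\lambda)\Bigr]=\begin{cases}c_1&\text{if }j=1,\ q=0,\\ c_j\,\sigma_{j-1}(\lambda_1')&\text{if }j\ge2,\ q=1,\\ 0&\text{otherwise.}\end{cases}$$

**Proof.** Let $A$ be a set of $L+1$ rationals in $[\eta,1-\eta]$, and proceed by induction on $j$. The monomials of degree at most $L$ are linearly independent on the grid $A^{\Lambda_{j-1}}$. So some rational-valued function $F$ on this grid has the inner products with them prescribed in (2), under the uniform measure. Taking $c_j$ small and rational ensures $|F|\le1$.

Let $\Lambda_j=A^{\Lambda_{j-1}}\times[N]$, and let $p_j(\lambda',\lambda)$ be the $\lambda'$-coordinate of the first component of $\lambda$. For a suitable $N$, we can choose signs $\sigma_j$ whose average over $\{x\}\times[N]$ equals $F(x)$ for every $x$. ∎

**Proof of Theorem 2.** We may assume $\gamma<w$. Fix an integer $L>2w/\gamma$, and let $n=\lfloor2^{(w-\gamma)t}\rfloor$.

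*The models.* Draw $\mathbf W$ as in Lemma 3, applied with $\gamma/2$, and let each $\mathbf Z_j$ be uniform. The *cell* of a record on link $j$ is $(\mathbf Z_j,f_j)$. Both ends of the link can compute it from their parents. Each cell has probability at most $\pi=2^{-(w-\gamma/2)t}$.

A random table assigns an independent uniform state in $\Lambda_j$ to every cell of link $j$. Given the table and a sign $s\in\{\pm1\}$, a record with states $\lambda_0=*,\lambda_1,\dots,\lambda_r$ follows the mechanisms
$$P(U_{j-1}=1\mid\text{parents})=p_j(\lambda_{j-1},\lambda_j)\qquad(1\le j\le r),$$
$$P(Y=1\mid\text{parents})=\frac12+\frac s4\,\sigma_r(\lambda_r)\,U_0U_1\cdots U_{r-1}.$$
These respect the C-DAG and satisfy overlap.

*The effects differ.* Let $c=c_1\cdots c_r$. Apply Lemma 4(2) from $j=r$ down to $j=1$. The mean of $\theta$ over tables is
$$\frac12+\frac s4\,\mathbb E\Bigl[\sigma_r(\lambda_r)\prod_{j=2}^rp_j(\lambda_{j-1},\lambda_j)\Bigr]=\frac12+\frac{sc}4 .$$
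Two independent records share a cell with probability at most $r\pi$, and otherwise their states are independent. So the variance of $\theta$ over tables is at most $r\pi=o(1)$.

*Collisions form small components.* Join two of the $n$ records if they share a cell. A fixed tree on $L+1$ records is present with probability at most $(r\pi)^L$. Hence a component with more than $L$ records exists with probability
$$O(n^{L+1}\pi^L)=O(2^{(w-L\gamma/2)t})=o(1).$$

Condition on the values of $\mathbf W,\mathbf Z_1,\dots,\mathbf Z_r$ in all records, and suppose that no such component exists. Different components use disjoint table entries. It therefore suffices to show that the law of the binary variables in one component, averaged over tables, does not depend on $s$.

*The sign is invisible.* Fix the values of these binary variables, and write $\lambda_j^i$ for the state of record $i$ on link $j$. Define a *$j$-term* to be a product of:

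- the signs $\sigma_j(\lambda_j^i)$ of an odd number of *marked* records;
- some of the factors $p_l(\lambda_{l-1}^i,\lambda_l^i)$ with $l\le j$, using each pair $(i,l)$ at most once and including all such factors of the marked records;
- any number of indicators $1[\lambda_j^i=\lambda_j^{i'}]$.

Expand the probability of the fixed values given the table. A record contributes a factor $s$ only if $U_0=\dots=U_{r-1}=1$ in that record, in which case it contributes all its $p$-factors. So the part that is odd in $s$ is a linear combination of $r$-terms. We show by induction on $j$ that every $j$-term has mean zero.

Average first over the states on link $j$. Shared cells and equality indicators divide the records into classes. Since the states are uniform, the average equals a constant times the average with one independent state per class. It thus factors over the classes.

In a class with an even number of marks, the signs cancel. By Lemma 4(1), its factor depends only on which of the states $\lambda_{j-1}^i$ coincide. It is therefore a linear combination of products of equality indicators on link $j-1$.

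A class with an odd number of marks has between $1$ and $L$ factors $p_j$. If $j=1$, its factor is zero by Lemma 4(2). At least one such class exists, which proves the base case. If $j\ge2$, its factor is zero unless it has exactly one factor $p_j$. In that case it has exactly one marked record $i$, and its factor is $c_j\sigma_{j-1}(\lambda_{j-1}^i)$.

The number of classes with an odd number of marks is odd. Keeping the marks of these classes only, we obtain a linear combination of $(j-1)$-terms. This completes the induction.

*Conclusion.* Averaged over tables, the data under $s=1$ and $s=-1$ are within $o(1)$ in total variation. An estimator with accuracy $\varepsilon=c/8$ would recover $s$ with probability at least $2/3-o(1)$, which is impossible. The constant $c$ does not depend on $t$.

To make the models strictly positive, mix the distribution of $\mathbf W$ with the uniform distribution, with weight $1/(nt)$, and extend $f_j,f_j'$ arbitrarily. This changes both $\theta$ and the law of the data by $o(1)$. ∎

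### A.5 Universality and Its Consequences

**Proof of Proposition 1.** Take a back-door set. Let $j$ be the first index such that it contains all of $\mathbf Z_j$, with $j=r+1$ if there is none.

The set contains every $U_i$ with $1\le i<\min(j,r)$. Otherwise, for the first missing $U_i$, the path $X\leftarrow\mathbf Z_1\to\cdots\leftarrow\mathbf Z_i\to U_i\to Y$ is open. It follows that $j\le r$, since otherwise the whole path in Definition 2 is open.

For each $\mathbf W_i\in\mathbf S_{j-1}$, the path that follows the chain to $U_{j-1}$ and continues as $U_{j-1}\leftarrow\mathbf W_i\to Y$ can be blocked only at $\mathbf W_i$. So the set contains $\mathbf Z_j$ and all of $\mathbf S_{j-1}$. ∎

**Proof of Theorem 3.** Create a shared cluster $\mathbf W_S$ of size $h(S)$ for each nonempty $S\subseteq[\ell]$. Write $\mathbf W_i$ for $\mathbf W_{\{i\}}$, and let $B=2\sum_Sh(S)$. A *demand* consists of two views and a rate. We use two kinds:

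- **(a)** for each $S$, both views are $\{\mathbf W_i:i\in S\}$, and the rate is $h(S)$;
- **(b)** for each $S$ and each $i\in S$, the views are $\{\mathbf W_i\}$ and then $\{\mathbf W_S\}$, and the rate is $h(\{i\})$.

List the demands, starting with (a) for $S=\{1\}$. Let the views of demand $p$ be $\mathbf S_{2p-2}$ and $\mathbf S_{2p-1}$, and append a final view $\mathbf S_r=\mathbf W$. If demand $p$ has rate $R$, set $M_{2p-1}=B-R$ and $M_{2p}=B$.

Every $M_j$ is at least $B/2=d(\mathbf W)$, so this is a chain C-DAG. Its graph depends only on $\ell$, and its sizes are linear in $h$. Also $d_h(Pa(X))=M_1+h(\{1\})=B$. Theorems 1 and 2 give $\alpha=w\le B$.

*(1)* Let $h$ be a limit of entropy functions of variables $V_1,\dots,V_\ell$. Represent $\mathbf W_S$ by $(V_i)_{i\in S}$. Represent the key of a demand (a) by $(V_i)_{i\in S}$, the key of a demand (b) by $V_i$, and all other keys by constants. In the limit this gives a feasible function for which every link has value $B$. Hence $w=B$.

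*(2)* Write $w=B-x$, and let $h'$ attain $w$. The key of a demand of rate $R$ then satisfies $h'(K)\ge R-x$. Demands (a) give
$$h'(\mathbf W_i:i\in S)\ge h(S)-x .$$
For the key $K$ of a demand (b),
$$h'(\mathbf W_i\mid\mathbf W_S)\le h'(\mathbf W_i\mid K)+h'(K\mid\mathbf W_S)=h'(\mathbf W_i)-h'(K)\le x .$$
Hence
$$h'(\mathbf W_i:i\in S)\le h'(\mathbf W_S)+\ell x\le h(S)+\ell x .$$
The restriction of $h'$ to $\mathbf W_1,\dots,\mathbf W_\ell$ belongs to $\Gamma_\ell$ and is within $\ell x$ of $h$. Thus $x\ge\operatorname{dist}_\infty(h,\Gamma_\ell)/\ell$.

*(3)* If $h$ is a polymatroid, then $h(S)\le\sum_{i\in S}h(\{i\})$. So the first view of every demand has size at least its rate. By Proposition 1, every back-door set has size at least $B$. ∎

**Proof of Theorem 4.** We reduce from the problem in (F3). Given an integer function $h$, check whether it is a polymatroid. If it is not, then $h\notin\Gamma_\ell$. Otherwise, delete every element $i$ with $h(\{i\})=0$, which does not affect membership. If no element remains, then $h=0$ is almost entropic.

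In the remaining case $h$ is a positive polymatroid. By Theorem 3, $Pa(X)$ is a smallest back-door set of $(G_\ell,d_h)$. Since $\Gamma_\ell$ is closed, $\alpha=d_h(Pa(X))$ holds if and only if $h\in\Gamma_\ell$. An algorithm for the former would contradict (F3).

To obtain sizes 0 and 1, replace each cluster of size $d>0$ by a complete DAG on $d$ clusters of size 1, each inheriting its parents and children. The models are unchanged. The proof of Proposition 1 still applies, with each path routed through a part that is missing from the back-door set. ∎

**Proof of Theorem 5.** Suppose that such a formula $\Phi$ exists. The set
$$\mathcal P=\{h\ge0:\Phi(d_h)=d_h(Pa(X))\}\subset\mathbb R^{15}$$
is a finite union of closed polyhedral cones. By Theorem 3, it has the same positive integer points as $\Gamma_4$. Both sets are cones, so they have the same positive rational points.

The cone $\Gamma_4$ has nonempty interior. Indeed, the 15 functions $S\mapsto1[S\cap A\ne\emptyset]$, for nonempty $A\subseteq[4]$, are entropy functions and are linearly independent.

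Each full-dimensional piece of $\mathcal P$ is the closure of its positive rational points, so it lies in $\Gamma_4$. Conversely, the positive rational points of $\Gamma_4$ that avoid the lower-dimensional pieces are dense in $\Gamma_4$, and they lie in the full-dimensional pieces. Thus $\Gamma_4$ is a finite union of polyhedral cones. Being convex, it is generated by their finitely many generators. This contradicts (F2). ∎
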